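\documentclass[review,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\bk{\bm{k}}
\def\be{\bm{e}}
\def\bL{\bm{\Lambda}}
\def\bZ{\bm{Z}}

\begin{document}
\begin{frontmatter}

\title{Exact decompositions for data pooling with heterogeneous rates in maintenance operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study condition-based maintenance and spare parts management for $N$ systems with Poisson input whose unknown rates have an arbitrary joint prior. Drent, Drent and van Houtum decomposed such a Markov decision process (MDP) into two-dimensional MDPs when there is one common rate with a Gamma prior. We extend the decomposition to unequal, dependent rates and determine exactly when it holds. For $N\geq3$, each system needs only its condition, its own shock count and the total count if and only if the rates are independent, or their shares are Dirichlet or deterministic and independent of their sum. We give the corresponding characterization for every nested family of data pools. Outside this class, computing the optimal cost is \#P-hard already for two periods.
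\end{abstract}

\begin{keyword}
condition-based maintenance \sep data pooling \sep Bayesian learning \sep decomposition \sep spare parts
\end{keyword}
\end{frontmatter}

\section{Introduction}
Machines of one design rarely wear at one speed. Load, climate and operating practice differ between sites, and even between machines at the same site. A service provider who looks after a new fleet therefore has two reasons to read the sensor data of a machine: it reveals something about the design, and something about that machine. Treating all machines as identical ignores the second kind of information, while treating them separately ignores the first.

A joint prior on the deterioration rates captures both kinds. The price is a Markov decision process (MDP) whose state records the condition and the shock count of every system. Since costs add up over systems, it is easy to separate the conditions. The counts are the real obstacle, because the best decision for one system can depend on each of them individually. In this paper we determine when a system needs only a few aggregates, such as the counts of the system itself, its site and the fleet.

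The closest earlier work is that of Drent, Drent and van Houtum \cite{DDH}, whose decision models we use. Their Theorem~1 treats one common rate with a Gamma prior and writes the value function as a sum of $N$ two-dimensional value functions. They identify a linear sufficient statistic and a predictive distribution that is closed under convolution as the requirements for such a result. Pooling in time-based maintenance is studied in \cite{Deprez,Dursun}. More recent work on heterogeneous unknown parameters uses reinforcement learning \cite{Verleijsdonk}, asymptotically optimal policies \cite{Moradi}, or empirical Bayes estimates \cite{Anderson}. We know of no earlier exact low-dimensional decomposition for unequal, dependent rates, and of no converse.

The priors that we arrive at have familiar ingredients. Describing Poisson rates by their sum and their shares is standard \cite{Jones,Stoltenberg}, as are Dirichlet splits on a tree \cite{Dennis} and the matching factorization of the Poisson likelihood \cite{Kolaczyk}. Our converse is in the tradition of Johnson's sufficientness postulate \cite{Zabell} and of the characterizations of Dirichlet and tail-free priors in \cite{Fabius,Doksum}. Those results concern probabilities that sum to one. Poisson rates satisfy no such constraint, which allows further solutions. We replace it by an identity obtained by differentiating the posterior with respect to time.

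Our contributions are the following.
\begin{enumerate}
\item For every nested family of data pools, we characterize the priors under which the MDP decomposes into single-system problems that use only the counts of the pools containing that system (Theorem~\ref{thm:main}). We assume no density, moments or conjugacy. In particular, the hierarchical Poisson--Gamma model with any hyperprior decomposes into three-dimensional MDPs.
\item We show that the two-dimensional form of \cite{DDH} holds if and only if the ratios of the rates are known, whatever the prior of their common scale (Theorem~\ref{thm:common}). We also correct the joint predictive distribution used in \cite{DDH} (Remark~\ref{rem:kernel}).
\item We show that computing the optimal cost is \#P-hard for a mixture of just two product priors (Proposition~\ref{prop:hard}).
\item We prove the same characterization for spare parts inventories (Theorem~\ref{thm:spare}). Control limit and order-up-to policies remain optimal, but high demand elsewhere can now lower an order-up-to level.
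\end{enumerate}

Section~\ref{sec:model} describes the model and Section~\ref{sec:mdp} contains the decomposition results. Sections~\ref{sec:structure} and~\ref{sec:complexity} treat structure and complexity, Section~\ref{sec:spare} treats spare parts, and Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}
Let $\cN=\{1,\ldots,N\}$ be the set of systems. The vector of rates $\bL=(\Lambda_1,\ldots,\Lambda_N)$ has a prior $\pi$, which may be any probability measure on $(0,\infty)^N$. Given $\bL$, the systems receive shocks according to independent Poisson processes with these rates. Each shock raises the deterioration level of the system's critical component by one. Shock counts are observed at the decision epochs $0,1,\ldots,T$.

Costs and actions are those of \cite{DDH}. If the level of system $i$ at an epoch $t<T$ is at least its failure threshold $\xi_i\in\{1,2,\ldots\}$, the component must be replaced at cost $c_u^i$. Otherwise it may be replaced at cost $c_p^i\in(0,c_u^i)$. A replacement resets the level to zero at once and does not affect the shocks. At epoch $T$, a failed component costs $c_u^i$ and a working one costs nothing. The aim is to minimize the expected total cost. An \emph{instance} is a choice of $T$ and of all thresholds and costs.

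For a vector $\bm v$ and $P\subseteq\cN$, write $v_P=\sum_{i\in P}v_i$ and $|\bm v|=v_{\cN}$, and let $\bm v_{-P}$ be the subvector of coordinates outside $P$. The $i$th unit vector is $\be_i$. If $\bk\in\N_0^N$ lists the cumulative shock counts at time $t$, the posterior is
\begin{equation}\label{eq:post}
\pi_{t,\bk}(d\bm\lambda)=\frac{\bm\lambda^{\bk}e^{-t|\bm\lambda|}}{m_t(\bk)}\,\pi(d\bm\lambda),
\qquad m_t(\bk)\triangleq\E\big[\bL^{\bk}e^{-t|\bL|}\big],
\end{equation}
where $\bm\lambda^{\bk}=\prod_i\lambda_i^{k_i}$. This is well defined for all real $t>0$. At $t=0$ we only consider $\bk=\bm0$. Under $\P_{t,\bk}$, the rates have law $\pi_{t,\bk}$, and the increments $\bZ=(Z_1,\ldots,Z_N)$ of the next period are conditionally independent Poisson variables with means $\Lambda_i$. For $t>0$ the posterior means are
\begin{equation}\label{eq:mean}
f_i(t,\bk)\triangleq\E_{t,\bk}[\Lambda_i]=\E_{t,\bk}[Z_i]=\frac{m_t(\bk+\be_i)}{m_t(\bk)}.
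\end{equation}

We will repeatedly use two classical uniqueness facts.
\begin{itemize}
\item[(M)] A finite measure $\mu$ on $[0,\infty)^n$ with $\int e^{\varepsilon|\bm\lambda|}d\mu<\infty$ for some $\varepsilon>0$ is determined by its mixed moments. This covers every $\pi_{t,\bk}$ with $t>0$.
\item[(L)] Two measures on $(0,\infty)$ whose Laplace transforms are finite for all $t>0$ are equal if the transforms agree at all positive integers, or on an open interval.
\end{itemize}
The first case of (L) follows from (M) by the substitution $u=e^{-r}$, and the second by analyticity.

We next describe how data are aggregated. A \emph{hierarchy} $\cH$ is a family of non-empty subsets of $\cN$, called \emph{pools}, that contains $\cN$ and all singletons and in which any two pools are nested or disjoint. The \emph{local data} of system $i$ are
\[
\sigma_i(\bk)\triangleq(k_P:\ i\in P\in\cH).
\]
In the \emph{flat} hierarchy the only pools are $\cN$ and the singletons, so $\sigma_i(\bk)=(k_i,|\bk|)$. The \emph{children} of a non-singleton pool $P$ are the maximal pools strictly contained in $P$. They partition $P$, and the \emph{share vector} of $P$ is
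\[
\bm D_P\triangleq(\Lambda_Q/\Lambda_P:\ Q\text{ a child of }P).
\]

\begin{definition}\label{def:comp}
The prior is \emph{compatible} with $\cH$ if $\cN$ can be partitioned into pools, called \emph{blocks}, with the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item The rate vectors $(\Lambda_i)_{i\in B}$ of the blocks $B$ are mutually independent.
\item In each non-singleton block $B$, the pair $(\Lambda_B,\bm D_B)$ and the vectors $\bm D_P$ with $P\subsetneq B$ are mutually independent. If $B$ has at least three children, then $\Lambda_B$ and $\bm D_B$ are independent as well.
\item If a pool $P$ is contained in a block and has at least three children, then $\bm D_P$ is Dirichlet distributed or deterministic.
\end{enumerate}
\end{definition}

The laws of the block totals, and of the shares in pools with two children, are unrestricted. A common rate with any prior is compatible with every hierarchy, since all shares are deterministic.

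Another example is the \emph{hierarchical Gamma prior}: given a design parameter $\Theta>0$ with an arbitrary law, the rates are independent Gamma variables with shapes $\alpha_i$ and rate parameter $\Theta$. Given $\Theta$, the vector $\bL/|\bL|$ is Dirichlet$(\bm\alpha)$ and independent of $|\bL|$. Its law does not involve $\Theta$, so this prior is compatible with the flat hierarchy.

The following result is the probabilistic core of the paper.

\begin{proposition}\label{prop:char}
Suppose that, for each $i\in\cN$ and each integer $t\geq1$, the mean $f_i(t,\bk)$ depends on $\bk$ only through $\sigma_i(\bk)$. Then $\pi$ is compatible with $\cH$.
\end{proposition}
\begin{proof}
See \ref{app:char}.
\end{proof}

\section{Markov decision process formulation}\label{sec:mdp}
The state is $(\bm x,\bk)\in\N_0^{2N}$, where $\bm x$ lists the deterioration levels. Action $a_i=1$ replaces component $i$ and $a_i=0$ leaves it in place. The action set $\mathcal A_i(x)$ is $\{0,1\}$ if $x<\xi_i$ and $\{1\}$ otherwise. The direct cost $C_i(x,a)$ is $ac_p^i$ if $x<\xi_i$ and $c_u^i$ otherwise. The value function of the \emph{original MDP} satisfies $V_T(\bm x,\bk)=\sum_ic_u^i\mathbf 1\{x_i\geq\xi_i\}$ and
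\begin{equation}\label{eq:orig}
V_t(\bm x,\bk)=\min_{\bm a\in\prod_i\mathcal A_i(x_i)}\Big\{\sum_{i\in\cN}C_i(x_i,a_i)+\E_{t,\bk}\big[V_{t+1}(\bm x'+\bZ,\bk+\bZ)\big]\Big\},
\end{equation}
where $x_i'=(1-a_i)x_i$.

Call a statistic $s_i(\bk)$ \emph{closed} for system $i$ if, at each epoch $t$, the law of $(Z_i,s_i(\bk+\bZ))$ under $\P_{t,\bk}$ depends on $\bk$ only through $s_i(\bk)$. A closed statistic defines an \emph{alternative MDP}, with $\tilde V_T^i(x,s)=c_u^i\mathbf 1\{x\geq\xi_i\}$ and
\begin{equation}\label{eq:alt}
\tilde V_t^i(x,s)=\min_{a\in\mathcal A_i(x)}\Big\{C_i(x,a)+\E_{t,\bk}\big[\tilde V_{t+1}^i\big((1-a)x+Z_i,\,s_i(\bk+\bZ)\big)\big]\Big\},
\end{equation}
where $\bk$ is any count vector with $s_i(\bk)=s$. The next lemma is the induction argument of \cite{DDH} in general form.

\begin{lemma}\label{lem:sum}
If each $s_i$ is closed, then $V_t(\bm x,\bk)=\sum_i\tilde V_t^i(x_i,s_i(\bk))$. An action is optimal in \eqref{eq:orig} if and only if each of its coordinates is optimal in \eqref{eq:alt}.
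\end{lemma}
\begin{proof}
The identity holds at $T$. If it holds at $t+1$, then the expression in braces in \eqref{eq:orig} is the sum over $i$ of those in \eqref{eq:alt}. The $i$th term involves only $a_i$, and the minimum is over a product set. Both claims follow for $t$.
\end{proof}

The statistic $s_i(\bk)=\bk$ is always closed, and we denote its value function by $W_t^i(x,\bk)$. This function still has $N+1$ arguments. Our main result says exactly when $\bk$ can be replaced by the local data.

\begin{theorem}\label{thm:main}
For every hierarchy $\cH$ and every prior $\pi$ on $(0,\infty)^N$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item In every instance there are functions $\tilde V_t^i$ such that, at all epochs and states,
\begin{equation}\label{eq:dec}
V_t(\bm x,\bk)=\sum_{i\in\cN}\tilde V_t^i\big(x_i,\sigma_i(\bk)\big).
\end{equation}
\item In every instance there is a policy, optimal at all epochs and states, whose action for system $i$ is a function of $(t,x_i,\sigma_i(\bk))$.
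\item The prior $\pi$ is compatible with $\cH$.
\end{enumerate}
If they hold and $B$ is the block containing $i$, then $s_i(\bk)=(k_P:P\in\cH,\ i\in P\subseteq B)$ is closed, and $\tilde V_t^i$ can be computed from \eqref{eq:alt}.
\end{theorem}

\begin{proof}
Assume (iii). Each rate is the product of its block total and the shares along the path from the block to the system. Hence
\[
\bL^{\bk}e^{-t|\bL|}=\prod_{B}\bigg(\Lambda_B^{k_B}e^{-t\Lambda_B}\prod_{P\subseteq B}\ \prod_{Q\text{ child of }P}(\Lambda_Q/\Lambda_P)^{k_Q}\bigg),
\]
where $B$ runs over the blocks and $P$ over non-singleton pools. By \eqref{eq:post}, the independence properties in (C1) and (C2) therefore hold under every posterior.

Fix $i\in B$. Let $P\subseteq B$ be a non-singleton pool containing $i$, and let $Q$ be its child containing $i$. If $P$ has two children, the likelihood factor of $\bm D_P$ has exponents $k_Q$ and $k_P-k_Q$. If $P$ has more children, then $\Lambda_Q/\Lambda_P$ is either deterministic or has posterior
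\[
\mathrm{Beta}\Big(\alpha^P_Q+k_Q,\ \sum_{Q'\neq Q}\alpha^P_{Q'}+k_P-k_Q\Big),
\]
where $\bm\alpha^P$ is the Dirichlet parameter of $\bm D_P$. The likelihood factor of $\Lambda_B$ involves only $k_B$ and $t$. If $B$ has two children, the joint posterior of $(\Lambda_B,\bm D_B)$ thus also depends on $\bk$ only through $s_i(\bk)$. It follows that the same is true of the joint posterior of $(\Lambda_P:i\in P\subseteq B)$.

Given $\bL$, the variable $Z_i$ and the differences $Z_P-Z_Q$ along this path are independent Poisson variables with means $\Lambda_i$ and $\Lambda_P-\Lambda_Q$. So the law of $s_i(\bZ)$ depends on $\bk$ only through $s_i(\bk)$. Since $s_i$ is linear and $Z_i$ is a coordinate of $s_i(\bZ)$, the statistic is closed. It is a subvector of $\sigma_i$, so Lemma~\ref{lem:sum} gives (i) and (ii).

Conversely, assume (i) or (ii). Fix $i$, integers $t,n\geq1$, and counts with $\sigma_i(\bk)=\sigma_i(\bk')$. Put $p=\P_{t,\bk}[Z_i=n]$ and $p'=\P_{t,\bk'}[Z_i=n]$, and suppose that $p<p'$. Take an instance with
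\[
T=t+1,\qquad\xi_i=n+1,\qquad c_u^i=1,\qquad c_p^i=c\in(p,p').
\]
Then
\begin{equation}\label{eq:last}
W_t^i(0,\bk)=\P_{t,\bk}[Z_i>n],\qquad
W_t^i(1,\bk)=\P_{t,\bk}[Z_i>n]+\min\big\{c,\ \P_{t,\bk}[Z_i=n]\big\},
\end{equation}
and likewise for $\bk'$. The first entry of the minimum corresponds to replacement.

By Lemma~\ref{lem:sum}, the difference $V_t(\be_i,\cdot)-V_t(\bm0,\cdot)$ equals $p$ at $\bk$ and $c$ at $\bk'$, which rules out (i). Moreover, every optimal action has $a_i=0$ in state $(\be_i,\bk)$ and $a_i=1$ in state $(\be_i,\bk')$, which rules out (ii). By symmetry we conclude that $p=p'$ for every $n\geq1$. Hence $f_i(t,\bk)=f_i(t,\bk')$ by \eqref{eq:mean}, and Proposition~\ref{prop:char} gives (iii).
\end{proof}

The dimension of the alternative MDP is governed by the number of levels in the hierarchy. For machines within sites within a fleet it is at most four, however many machines and sites there are. In the flat hierarchy, the blocks are either all singletons or $\cN$ itself, which gives the following.

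\begin{corollary}\label{cor:flat}
Let $N\geq3$. A decomposition $V_t(\bm x,\bk)=\sum_i\tilde V_t^i(x_i,k_i,|\bk|)$ exists in every instance if and only if the rates are independent, or $\bL=R\bm D$, where $R>0$ has an arbitrary law and the probability vector $\bm D$ is independent of $R$ and is Dirichlet or deterministic.
\end{corollary}

In the first case of Corollary~\ref{cor:flat}, a system learns nothing from the others. In the second, the transitions are explicit. With $k=|\bk|$, the state $(x,k_i,k)$ moves to $((1-a)x+Z_i,\,k_i+Z_i,\,k+S)$, where
\begin{equation}\label{eq:kernel}
\P_{t,\bk}[S=n]=\frac{\E[R^{k+n}e^{-(t+1)R}]}{n!\,\E[R^ke^{-tR}]},\qquad Z_i\mid S,D_i\ \sim\ \mathrm{Bin}(S,D_i).
\end{equation}
Here $D_i$ is independent of $S$. It is constant if $\bm D$ is deterministic, and it has law $\mathrm{Beta}(\alpha_i+k_i,\,|\bm\alpha|-\alpha_i+k-k_i)$ if the prior of $\bm D$ is Dirichlet$(\bm\alpha)$.

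In \cite{DDH} all systems use the same statistic. We now show how far that form of decomposition reaches. Call a function $\tau$ on $\N_0^N$ \emph{updatable} if $\tau(\bk)=\tau(\bk')$ implies $\tau(\bk+\bm z)=\tau(\bk'+\bm z)$ for all $\bm z\in\N_0^N$. Let $L$ be the smallest linear space such that $(\log\Lambda_i)_{i\in\cN}$ lies almost surely in a fixed translate of $L$, and let $A$ be a matrix whose rows form a basis of $L$.

\begin{theorem}\label{thm:common}
Let $\tau$ be updatable. A decomposition $V_t(\bm x,\bk)=\sum_i\tilde V_t^i(x_i,\tau(\bk))$ exists in every instance if and only if $\tau(\bk)$ determines $A\bk$. For $\tau(\bk)=|\bk|$, this holds if and only if all ratios $\Lambda_i/\Lambda_j$ are almost surely constant.
\end{theorem}
\begin{proof}
For $t>0$, we have $\pi_{t,\bk}=\pi_{t,\bk'}$ if and only if $\bL^{\bk-\bk'}$ is almost surely constant, that is, if and only if $A\bk=A\bk'$. So if $\tau(\bk)$ determines $A\bk$, it determines the law of $\bZ$. Being updatable, it is then closed, and Lemma~\ref{lem:sum} applies.

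Conversely, suppose that the decomposition exists and that $\tau(\bk)=\tau(\bk')$. The argument based on \eqref{eq:last}, with $\tau$ in place of $\sigma_i$, gives $f_i(1,\bk+\bm z)=f_i(1,\bk'+\bm z)$ for all $i$ and $\bm z$. By \eqref{eq:mean}, every posterior moment is a telescoping product of such means. Thus $\pi_{1,\bk}=\pi_{1,\bk'}$ by (M), and $A\bk=A\bk'$. Finally, $|\bk|$ determines $A\bk$ exactly when $L$ is contained in the span of $(1,\ldots,1)$.
\end{proof}

Thus the coarsest common statistic is automatically linear, while neither conjugacy nor closure under convolution is needed. If $\pi$ has a density on $(0,\infty)^N$, as the hierarchical Gamma prior does, then $A$ is invertible and a common statistic must retain all of $\bk$. Theorem~\ref{thm:main} avoids this by giving each system its own statistic.

\begin{remark}\label{rem:kernel}
The recursion in the arXiv version of \cite{DDH} takes the $Z_i$ to be independent Negative Binomial variables. These marginals are correct, but with a common rate $\Lambda$ the covariance of $Z_i$ and $Z_j$, $i\neq j$, is the posterior variance of $\Lambda$. The decomposition in \cite{DDH} is valid for the recursion as written there, and it is a case of Lemma~\ref{lem:sum}, whose proof works for any law of $\bZ$. For the Bayesian problem with a Gamma$(\alpha_0,\beta_0)$ prior, however, \eqref{eq:kernel} gives
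\[
S\sim NB\Big(\alpha_0+k,\ \frac{\beta_0+Nt}{\beta_0+Nt+N}\Big),\qquad Z_i\mid S\sim\mathrm{Bin}(S,1/N),
\]
where $NB(r,p)$ has generating function $(p/(1-(1-p)z))^r$. The difference affects the value. Take $N=T=2$ and $\alpha_0=\beta_0=\xi_i=c_u^i=1$. A system then fails in each period with probability $1/2$, so its expected cost is $1$. The recursion with independent increments gives $\frac12+\big(1-\frac34(\frac45)^2\big)=\frac{51}{50}$.
\end{remark}

\section{Structural properties}\label{sec:structure}
With unequal rates, it matters where a shock was observed. Fix a system $i$, and let $\bL=R\bm D$ with $\bm D$ Dirichlet and independent of $R$. We consider three settings, each with a relation $\bk\preceq\bk'$ which expresses that $\bk'$ is worse news for system $i$.
\begin{enumerate}[label=(\alph*)]
\item The law of $R$ is arbitrary, and $\bk\preceq\bk'$ means $k_i\leq k_i'$ and $|\bk|=|\bk'|$.
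\item The prior is hierarchical Gamma, and $\bk\preceq\bk'$ means $k_j\leq k_j'$ for all $j$.
\item $R$ is deterministic, and $\bk\preceq\bk'$ means $k_i\leq k_i'$ and $|\bk|-k_i\geq|\bk'|-k_i'$.
\end{enumerate}

\begin{lemma}\label{lem:couple}
In each setting, if $t\geq1$ and $\bk\preceq\bk'$, then the corresponding increments can be coupled so that $Z_i\leq Z_i'$ and $\bk+\bZ\preceq\bk'+\bZ'$.
\end{lemma}
\begin{proof}
See \ref{app:couple}.
\end{proof}

With this coupling, the monotonicity arguments of \cite{DDH} extend to our model.

\begin{proposition}\label{prop:limit}
Under a compatible prior, for each $t<T$ there is a control limit in $\{1,\ldots,\xi_i\}$, depending on $\bk$ only through $\sigma_i(\bk)$, such that it is optimal to replace component $i$ exactly when $x_i$ is at least this limit. In settings (a)--(c), $W_t^i(x,\bk)\leq W_t^i(x',\bk')$ whenever $x\leq x'$ and $\bk\preceq\bk'$.
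\end{proposition}
\begin{proof}
See \ref{app:limit}.
\end{proof}

Shocks at other systems act in opposite directions in (b) and (c). In (b) they point to a weak design. In (c) they show that the other systems account for more of a known total.

\section{Computational complexity}\label{sec:complexity}
There are $\binom{K+N}{N}$ count vectors with total at most $K$. Under Corollary~\ref{cor:flat}, an alternative MDP distinguishes only $\binom{K+2}{2}$ classes of them, for any $N$. Theorem~\ref{thm:main} shows that this reduction fails for other priors. One might hope for a different efficient exact method for simple priors, such as a fleet that is either weak or strong. The next result rules this out in general, unless all \#P problems are solvable in polynomial time.

\begin{proposition}\label{prop:hard}
Computing $V_0(\bm0,\bm0)$ to within $2^{-b}$, with $b$ given in unary, is \#P-hard. This holds even if $T=2$, all $\xi_i\leq2$, the costs are rational, and $\pi$ is an equal mixture of two products of exponential distributions with integer rate parameters.
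\end{proposition}
\begin{proof}
See \ref{app:hard}.
\end{proof}

The reduction follows an idea used in \cite{Bhatt} for the total variation distance between product distributions: a likelihood ratio encodes a product of integers, and a perturbation isolates one of its values.

\section{An application to spare parts inventory systems}\label{sec:spare}
Now let $\cN$ be a set of warehouses, and let the shocks be demands. As in \cite{DDH}, warehouse $i$ has net inventory $x_i\in\Z$ and raises it at once to a level $a_i\geq x_i$. Its next net inventory is $a_i-Z_i$. The direct cost is
\[
c_v^i(a_i-x_i)+c_h^i\,\E_{t,\bk}[(a_i-Z_i)^+]+c_b^i\,\E_{t,\bk}[(Z_i-a_i)^+],
\]
and there is no terminal cost. We assume that $c_h^i>0$, $c_b^i>c_v^i\geq0$ and $\E|\bL|<\infty$. Values are then finite and minima are attained. We reuse the symbols $V_t$, $\tilde V_t^i$ and $W_t^i$. In this model the converse needs only a single choice of costs.

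\begin{theorem}\label{thm:spare}
Fix any such costs and a hierarchy $\cH$. The spare parts value function has the form \eqref{eq:dec} for every horizon $T$ if and only if $\pi$ is compatible with $\cH$.
\end{theorem}
\begin{proof}
The direct cost depends on $\bk$ only through the law of $Z_i$, so Lemma~\ref{lem:sum} holds with the same proof. Sufficiency follows because the statistics in Theorem~\ref{thm:main} are closed.

For necessity, let $t\geq1$, $T=t+1$ and $\sigma_i(\bk)=\sigma_i(\bk')$. Raising $a_i$ from $a$ to $a+1$ changes the last-period cost by $c_v^i+c_h^i-(c_h^i+c_b^i)\P_{t,\bk}[Z_i>a]$, which is positive for all large $a$. For large $x$ it is therefore optimal not to order, and
\[
V_t((x+1)\be_i,\bk)-V_t(x\be_i,\bk)=c_h^i-(c_h^i+c_b^i)\P_{t,\bk}[Z_i>x].
\]
The same holds at $\bk'$, and by \eqref{eq:dec} the two left-hand sides agree. So there is an $n_0$ with $\P_{t,\bk}[Z_i=n]=\P_{t,\bk'}[Z_i=n]$ for all $n\geq n_0$. If $\mu$ and $\mu'$ are the two posterior laws of $\Lambda_i$, this says that $\lambda^{n_0}e^{-\lambda}\mu(d\lambda)$ and $\lambda^{n_0}e^{-\lambda}\mu'(d\lambda)$ have the same moments. Hence $\mu=\mu'$ by (M), and Proposition~\ref{prop:char} applies.
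\end{proof}

The next result adapts the monotonicity arguments of \cite{Iglehart,DDH}.

\begin{proposition}\label{prop:order}
Under a compatible prior, an order-up-to policy is optimal, and the smallest optimal level of warehouse $i$ is a function of $(t,\sigma_i(\bk))$. In settings (a)--(c), this level is non-decreasing with respect to $\preceq$.
\end{proposition}
\begin{proof}
See \ref{app:order}.
\end{proof}

In setting (b) the level is thus non-decreasing in the demand seen elsewhere, as in \cite{DDH}. In setting (c) it is non-increasing in that demand.

\section{Conclusion}\label{sec:conclusion}
Exact decomposition does not require a common rate. For nested data pools, it holds precisely when the fleet consists of independent blocks whose rates split as in Definition~\ref{def:comp}. This class is the same for maintenance and for spare parts, and it contains the hierarchical Gamma model.

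Our converse concerns decompositions that hold for all lifespans; a particular instance may decompose under other priors too. Natural next questions are which priors allow a decomposition for overlapping pools, such as site and model type, and how much is lost by using local data under an incompatible prior.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:char}}\label{app:char}
We first extend the hypothesis to real times. If $\sigma_i(\bk)=\sigma_i(\bk')$, then
\[
m_t(\bk+\be_i)\,m_t(\bk')=m_t(\bk'+\be_i)\,m_t(\bk)
\]
for all integers $t\geq1$. Each side is the Laplace transform of a convolution of two measures on $(0,\infty)$ and is finite for $t>0$. By (L), the identity holds for all real $t>0$.

Let $P$ be a minimal non-singleton pool, so that its children are singletons. For distinct $i,j\in P$ and $l\notin\{i,j\}$, a pool containing $l$ contains both or neither of $i$ and $j$. Hence, for all $t>0$ and $\bk$,
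\begin{equation}\label{eq:swap}
f_l(t,\bk+\be_i)=f_l(t,\bk+\be_j)\qquad(i,j\in P,\ \ l\in\cN\setminus\{i,j\}).
\end{equation}
The next two lemmas describe the consequences of \eqref{eq:swap}. In both, $\bL_{-P}$ may be empty.

\begin{lemma}\label{lem:three}
Suppose that $P$ has at least three members and that \eqref{eq:swap} holds. Then either the $\Lambda_i$, $i\in P$, and $\bL_{-P}$ are mutually independent, or $\bm D_P$ is Dirichlet or deterministic and is independent of $(\Lambda_P,\bL_{-P})$.
\end{lemma}
\begin{proof}
By \eqref{eq:mean} and \eqref{eq:swap}, the ratio $m_t(\bk+\be_i)/m_t(\bk+\be_j)$ does not change when $\be_l$ is added to $\bk$, for $l\neq i,j$. For distinct $i,j\in P$ we may thus write
\begin{equation}\label{eq:rho}
\frac{f_i(t,\bk)}{f_j(t,\bk)}=\frac{m_t(\bk+\be_i)}{m_t(\bk+\be_j)}=\rho_{ij}(t,k_i,k_j).
\end{equation}

Put $\bm y=(k_P,\bk_{-P})$. For $i\in P$, \eqref{eq:swap} allows us to move counts among the other members of $P$ without changing $f_i$. So $f_i(1,\bk)=\phi_i(k_i,\bm y)$ for some function $\phi_i$. Given $\bm y$ and $a\leq k_P$, choose $k_i=a$ and $k_j=0$, and put the remaining $k_P-a$ counts on a third member of $P$. Then \eqref{eq:rho} gives
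\[
\phi_i(a,\bm y)=\rho_{ij}(1,a,0)\,\phi_j(0,\bm y).
\]
Taking $a=0$ shows that the functions $\phi_j(0,\cdot)$, $j\in P$, are proportional. Hence there are positive functions $u_i$ and $v$ with
\begin{equation}\label{eq:uv}
f_i(1,\bk)=u_i(k_i)\,v(k_P,\bk_{-P})\qquad(i\in P).
\end{equation}

Next, $-\partial_t\log m_t(\bk)=\sum_{h\in\cN}f_h(t,\bk)$. Apply this to the numerator and denominator of the middle ratio in \eqref{eq:rho}. The terms with $h\neq i,j$ cancel by \eqref{eq:swap}. With $\Delta u(a)=u(a+1)-u(a)$, we obtain from \eqref{eq:uv} that
\begin{equation}\label{eq:key}
-\partial_t\log\rho_{ij}(t,k_i,k_j)\big|_{t=1}=\big[\Delta u_i(k_i)-\Delta u_j(k_j)\big]\,v(k_P+1,\bk_{-P}).
\end{equation}
The left-hand side depends only on $(k_i,k_j)$. There are two cases.

\emph{Case 1: $\Delta u_i(a)\neq\Delta u_j(b)$ for some $i\neq j$ and some $a,b$.} Fix $k_i=a$ and $k_j=b$ in \eqref{eq:key}, and vary $\bk_{-P}$ and the count of a third member. This shows that $v$ is constant on $\{k_P\geq n\}$, where $n=a+b+1$.

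Let $\bk^0=n\be_i$. Compute the moment $m_1(\bk^0+\bm q)/m_1(\bk^0)$ by first adding the counts outside $P$ and then adding those inside $P$ one at a time. By \eqref{eq:uv}, the result has the form $g(\bm q_{-P})\prod_{h\in P}g_h(q_h)$, with each factor equal to one at zero. So $\pi_{1,\bk^0}$ has the same moments as the product of the corresponding marginals. By (M), the $\Lambda_h$, $h\in P$, and $\bL_{-P}$ are mutually independent under $\pi_{1,\bk^0}$. The density of $\pi$ with respect to $\pi_{1,\bk^0}$ is a product of functions of single coordinates, so they are also independent under $\pi$.

\emph{Case 2: all $\Delta u_i(a)$ equal one number $\gamma$.} Then $u_i(a)=\alpha_i+\gamma a$, and positivity forces $\alpha_i>0$ and $\gamma\geq0$. Let $\bm U=(U_i)_{i\in P}$ be Dirichlet with parameters $\alpha_i/\gamma$ if $\gamma>0$, and let $U_i=\alpha_i/\alpha_P$ if $\gamma=0$. In both cases
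\[
\E\prod_{i\in P}U_i^{k_i}=\frac{\prod_{i\in P}\prod_{a=0}^{k_i-1}u_i(a)}{\prod_{r=0}^{k_P-1}(\alpha_P+\gamma r)}.
\]
Adding counts in the same order as before gives
\[
m_1(\bk)=m_1(\bm0,\bk_{-P})\prod_{r=0}^{k_P-1}v(r,\bk_{-P})\prod_{i\in P}\prod_{a=0}^{k_i-1}u_i(a).
\]
Hence $\E_{1,\bm0}[\bL^{\bk}]=G(\bm y)\,\E\prod_{i\in P}U_i^{k_i}$ for some function $G$. Sum this identity with multinomial coefficients over all $\bk$ with a given $\bm y$. Since $\sum_iU_i=1$, we find that $G(\bm y)=\E_{1,\bm0}[\Lambda_P^{k_P}\prod_{l\notin P}\Lambda_l^{k_l}]$.

By (M), under $\pi_{1,\bm0}$ the vector $\bL$ therefore has the law of $(\Lambda_P\bm U,\bL_{-P})$ with $\bm U$ independent of $\bL$. So $\bm D_P$ has the law of $\bm U$ and is independent of $(\Lambda_P,\bL_{-P})$. The density of $\pi$ with respect to $\pi_{1,\bm0}$ is a function of $(\Lambda_P,\bL_{-P})$, so both properties also hold under $\pi$.
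\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $P=\{i,j\}$ and that \eqref{eq:swap} holds. Then either $(\Lambda_i,\Lambda_j)$ is independent of $\bL_{-P}$, or $\bm D_P$ is independent of $(\Lambda_P,\bL_{-P})$.
\end{lemma}
\begin{proof}
Write $R=\Lambda_P$ and $D=\Lambda_i/R$. Let $F$ range over the events determined by $\bL_{-P}$, and let $\Omega$ be the sure event. Fix $n\geq0$ and $t>0$.

The moments of $\bL_{-P}$ under $\pi_{t,a\be_i+(n-a)\be_j}$ are telescoping products of means $f_l$ with $l\notin P$. By \eqref{eq:swap} they do not depend on $a\in\{0,\ldots,n\}$, and by (M) neither does the law of $\bL_{-P}$. After removing the common factor $e^{-t\sum_{l\notin P}\Lambda_l}$, we see that the measures
\[
F\mapsto\E\big[D^a(1-D)^{n-a}R^ne^{-tR};F\big],\qquad a=0,\ldots,n,
\]
are proportional to each other. The polynomials $D^a(1-D)^{n-a}$ span all polynomials in $D$ of degree at most $n$. With $\Phi_n^F(t)=\E[R^ne^{-tR};F]$, it follows that
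\begin{equation}\label{eq:c}
\E\big[D^qR^ne^{-tR};F\big]=c_{q,n}(t)\,\Phi_n^F(t)\qquad(0\leq q\leq n),
\end{equation}
where $c_{q,n}$ does not depend on $F$. Taking $F=\Omega$ shows that $c_{q,n}$ is smooth on $(0,\infty)$.

Suppose first that every $c_{q,q}$ is constant. Then \eqref{eq:c} and (L) give $\E[D^q;\{R\in I\}\cap F]=c_{q,q}\,\P[\{R\in I\}\cap F]$ for all $q$, $F$ and Borel sets $I$. By (M), $D$ is independent of $(R,\bL_{-P})$.

Otherwise, some derivative $c_{q,q}'$ is non-zero on an open interval $J$. Differentiate \eqref{eq:c} with $n=q$, and compare the result with \eqref{eq:c} for $n=q+1$. This gives
\[
c_{q,q}'(t)\,\Phi_q^F(t)=\big(c_{q,q}(t)-c_{q,q+1}(t)\big)\,\Phi_{q+1}^F(t).
\]
If $\P[F]>0$, both sides are non-zero on $J$. So $-\partial_t\log\Phi_q^F=\Phi_{q+1}^F/\Phi_q^F$ does not depend on $F$ there, and $\Phi_q^F$ is a constant multiple of $\Phi_q^\Omega$ on $J$. By (L), the measure $I\mapsto\P[\{R\in I\}\cap F]$ is a multiple of the law of $R$. Thus $R$ is independent of $\bL_{-P}$, and $\Phi_n^F=\P[F]\,\Phi_n^\Omega$ for every $n$. Now \eqref{eq:c} yields
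\[
\E\big[D^nR^ne^{-tR};F\big]=\P[F]\ \E\big[D^nR^ne^{-tR}\big]
\]
for all $n$ and $t$. By (L), $\E[D^n;\{R\in I\}\cap F]=\P[F]\,\E[D^n;R\in I]$. By (M), the pair $(D,R)$ is independent of $\bL_{-P}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
We use induction on $N$. For $N=1$ every prior is compatible. For $N\geq2$, take a minimal non-singleton pool $P$ and merge its members into one system $*$. This gives a hierarchy $\cH^*$ on fewer systems, in which every other remaining pool keeps its number of children. For counts $\bm y$ of the merged fleet, let $\bk(\bm y)$ put $y_*$ on one fixed member of $P$, put zero on its other members, and leave the outside counts unchanged. By Lemmas~\ref{lem:three} and~\ref{lem:two}, one of the following cases occurs.

\emph{Case A: $\bm D_P$ is independent of $(\Lambda_P,\bL_{-P})$, and it is Dirichlet or deterministic if $P$ has at least three members.} Give system $*$ the rate $\Lambda_P$. By independence, the merged posterior at $\bm y$ is the law of $(\Lambda_P,\bL_{-P})$ under $\pi_{t,\bk(\bm y)}$. Its means are $f_l(t,\bk(\bm y))$ for $l\notin P$, and $\sum_{i\in P}f_i(t,\bk(\bm y))$ for system $*$. Each is a function of the corresponding local data in $\cH^*$. By induction, the merged prior is compatible with $\cH^*$. Expanding $*$ into $P$ within its block adds only the independent share vector $\bm D_P$, so (C1)--(C3) hold for $\pi$.

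\emph{Case B: $(\Lambda_i)_{i\in P}$ is independent of $\bL_{-P}$, and it has independent coordinates if $P$ has at least three members.} Give system $*$ an artificial rate $\Lambda_*$ that is uniform on $\{1,2\}$ and independent of $\bL_{-P}$. The posterior mean of $\Lambda_*$ depends only on $t$ and $y_*$, and the other posterior means are again $f_l(t,\bk(\bm y))$. By induction, this prior is compatible with $\cH^*$.

We claim that $\{*\}$ can be taken as a block. Suppose that $*$ lies in a larger block $B$, and let $Q\subseteq B$ be the pool of which $\{*\}$ is a child.

If $Q=B$ and $B$ has exactly two children $\{*\}$ and $Q'$, split $B$ into these two blocks. Property (C1) is kept because $\Lambda_*$ is independent of all other rates. Property (C2) is kept because $\Lambda_{Q'}$ is a function of $(\Lambda_B,\bm D_B)$, and (C3) is inherited.

In every other situation, (C2) implies that $D=\Lambda_*/\Lambda_Q$ and $\Lambda_Q$ are independent. If neither were constant, they would have positive support points $d_1<d_2$ and $r_1<r_2$. Their product $\Lambda_*$ would then have three support points $d_1r_1<d_1r_2<d_2r_2$, which is false. So one of them is constant. It follows that $\Lambda_Q-\Lambda_*$ equals $r-\Lambda_*$ or $(1/d-1)\Lambda_*$, for a constant $r$ or $d\in(0,1)$. This is impossible, because $\Lambda_Q-\Lambda_*$ is a function of $\bL_{-P}$ and hence independent of $\Lambda_*$. The claim follows.

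Finally, replace the block $\{*\}$ by the block $P$ if $P$ has two members, and by the singletons of $P$ otherwise. The law of $\bL_{-P}$ was not changed, so the resulting partition satisfies (C1)--(C3) for $\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
\begin{proof}
In settings (a) and (c), the total increment $S$ in \eqref{eq:kernel} has the same law at $\bk$ and $\bk'$, so we take $S=S'$. The Beta law is stochastically increasing in its first parameter and decreasing in its second. We can therefore take $D_i\leq D_i'$, and then $Z_i\leq Z_i'$. Draw the other increments from their conditional laws given $(S,Z_i)$ and $(S,Z_i')$. Since $S-Z_i\geq S-Z_i'$, the relation $\preceq$ is preserved.

In setting (b), the posterior of $\Theta$ has density proportional to $\theta^{|\bm\alpha|}(\theta+t)^{-|\bm\alpha|-|\bk|}$ with respect to its prior. It decreases in $|\bk|$ in the likelihood ratio order, so we can take $\Theta'\leq\Theta$. Under the posterior, $\Lambda_j=Y_j/(\Theta+t)$, where the $Y_j\sim\mathrm{Gamma}(\alpha_j+k_j,1)$ are independent of each other and of $\Theta$. Taking $Y_j\leq Y_j'$ gives $\Lambda_j\leq\Lambda_j'$, and we can then take $Z_j\leq Z_j'$ for all $j$.
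\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
\begin{proof}
Let $\preceq$ be one of the relations (a)--(c), or equality. Equality has the coupling property of Lemma~\ref{lem:couple} under any prior. Put $H_t(x,\bk)=\E_{t,\bk}[W_{t+1}^i(x+Z_i,\bk+\bZ)]$. Then
\[
W_t^i(x,\bk)=\begin{cases}\min\{c_p^i+H_t(0,\bk),\ H_t(x,\bk)\},&x<\xi_i,\\ c_u^i+H_t(0,\bk),&x\geq\xi_i.\end{cases}
\]
The function $W_T^i$ is non-decreasing in $x$ and with respect to $\preceq$. If $W_{t+1}^i$ has these properties, then so does $H_t$ by the coupling, and so does $W_t^i$ because $c_p^i<c_u^i$. This proves monotonicity.

The control limit is the smallest $x<\xi_i$ with $H_t(x,\bk)\geq c_p^i+H_t(0,\bk)$, or $\xi_i$ if there is none. It is positive since $c_p^i>0$. Under a compatible prior, backward induction gives $W_t^i(x,\bk)=\tilde V_t^i(x,s_i(\bk))$ for the closed statistic of Theorem~\ref{thm:main}. So $H_t$ and the limit depend on $\bk$ only through $\sigma_i(\bk)$.
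\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
\begin{proof}
Counting the perfect matchings of a bipartite graph is \#P-hard \cite{Valiant}. Take such a graph, with $2n$ vertices, edge set $E$ and $M$ perfect matchings. Label the vertices with the first $2n$ primes. Let $w$ be the product of all labels, and let $w_j$ be the product of the two labels of edge $j$. By unique factorization, the solutions in $\N_0^E$ of $\prod_jw_j^{k_j}=w$ are exactly the incidence vectors of perfect matchings.

Create one system for each edge, with $\xi_j=1$, $c_u^j=1$ and $c_p^j=1/2$. Add a system $0$ with $\xi_0=2$, $c_u^0=1$ and $c_p^0=c\in(0,1)$. Let $T=2$ and let $\Theta$ be uniform on $\{0,1\}$. Given $\Theta$, the rates are independent and exponential. If $\Theta=1$, all rate parameters are $1$. If $\Theta=0$, they are $2$ for system $0$ and $2w_j-1$ for edge $j$.

Let $\bm K$ be the counts of the first period, and let $Y=\prod_{j\in E}w_j^{K_j}$. An exponential rate with parameter $\beta$ produces the count $k$ with probability $\beta(\beta+1)^{-k-1}$. On $\{K_0=1\}$, the posterior odds of $\Theta=1$ are therefore $\kappa Y$, where
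\[
\kappa=\frac98\prod_{j\in E}\frac{w_j}{2w_j-1}.
\]
Given also $\Theta$, the rate $\Lambda_0$ is Gamma with shape $2$, and with rate parameter $2$ if $\Theta=1$ and $3$ if $\Theta=0$. Hence, on $\{K_0=1\}$,
\[
\P_{1,\bm K}[Z_0=1]=q(Y),\qquad q(y)\triangleq\frac{\frac8{27}\kappa y+\frac9{32}}{\kappa y+1}.
\]
The function $q$ is strictly increasing and takes values in $(0,1)$.

Write $V(c)$ for $V_0(\bm0,\bm0)$. Replacing a component at level zero is never optimal. By Lemma~\ref{lem:sum} and \eqref{eq:last}, there is thus a constant $C$, not depending on $c$, with
\[
V(c)=C+\E\big[\min\{c,q(Y)\};\,K_0=1\big].
\]
Set $c=q(w)$ and $\delta=\min\{q(w+1)-q(w),\ q(w)-q(w-1)\}$, so that $c\pm\delta\in(0,1)$. For every real $z$,
\[
2\min\{c,z\}-\min\{c-\delta,z\}-\min\{c+\delta,z\}=(\delta-|z-c|)^+.
\]
Since $Y$ is an integer, we obtain
\[
2V(c)-V(c-\delta)-V(c+\delta)=\delta\,\P[K_0=1,\,Y=w]=\delta\Big(1+\frac1{\kappa w}\Big)\frac{M}{2^{|E|+n+3}}.
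\]
The last step uses the posterior odds and $\P[\Theta=1,K_0=1,Y=w]=\frac12\cdot\frac14\cdot M\,2^{-|E|-n}$. The numbers $c$ and $\delta$ and the coefficient of $M$ are positive rationals computable in polynomial time. Three evaluations of $V$ to polynomially many bits therefore determine the integer $M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:order}}\label{app:order}
\begin{proof}
Again let $\preceq$ be one of (a)--(c), or equality. Define
\[
G_t(a,\bk)=c_v^ia+\E_{t,\bk}\big[c_h^i(a-Z_i)^++c_b^i(Z_i-a)^++W_{t+1}^i(a-Z_i,\bk+\bZ)\big],
\]
so that $W_t^i(x,\bk)=\min_{a\geq x}G_t(a,\bk)-c_v^ix$. Let $\Delta$ denote the forward difference in the first argument. We show by backward induction that $\Delta W_t^i(x,\bk)$ is bounded, at least $-c_v^i$, non-positive for $x<0$, non-decreasing in $x$, and non-increasing with respect to $\preceq$. This is clear for $W_T^i=0$.

Suppose that it holds at $t+1$. Then
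\[
\Delta G_t(a,\bk)=c_v^i+c_h^i-(c_h^i+c_b^i)\P_{t,\bk}[Z_i>a]+\E_{t,\bk}\big[\Delta W_{t+1}^i(a-Z_i,\bk+\bZ)\big]
\]
is bounded and non-decreasing in $a$. By the coupling, it is non-increasing with respect to $\preceq$. It is at most $c_v^i-c_b^i<0$ for $a<0$, and its limit as $a\to\infty$ is at least $c_h^i>0$.

So $G_t$ is convex in $a$, and it is optimal to order up to its smallest minimizer $\min\{a:\Delta G_t(a,\bk)\geq0\}$. This level is non-decreasing with respect to $\preceq$. Moreover,
\[
\Delta W_t^i(x,\bk)=\max\{\Delta G_t(x,\bk),0\}-c_v^i,
\]
which completes the induction. Under a compatible prior, $G_t$ depends on $\bk$ only through the closed statistic of Theorem~\ref{thm:main}, and hence so does the level.
\end{proof}

\end{document}
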